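# TESTING CLUSTERS OF SIMILAR MEANS: THE EXPONENT IN THE SAMPLING MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** A collection of $m$ distributions over $\{0,\ldots,n\}$ has $(k,\gamma)$-similar means if its means can be covered by $k$ intervals of length $\gamma n$. Levi, Ron and Rubinfeld test this property in the sampling model with roughly $m^{1-1/T}$ samples, where $T=\tilde O(k^2/\epsilon^2)$, and prove a lower bound only for $k=1$. We study the best possible $T$ for $k\ge2$, under the Earth Mover's Distance for every $n$ and under the $\ell_1$ distance for $n=1$.

Let $L=\ln(1/\gamma)$, and suppose that $k^2\gamma$ and $\epsilon/\gamma$ are below an absolute constant. We show that $T=\Theta(2^k\gamma/\epsilon)$ when $k^k\le L$, and that $T$ reaches its ceiling $\Theta(1/\epsilon)$ exactly when $k=\Omega(L^3)$. In between, we determine $\ln(T\epsilon/\gamma)$ up to multiplicative and additive constants. In a second regime, where $\gamma/\epsilon>0$ is fixed and small in terms of $k$ and $\epsilon$ is small enough, the sample complexity is $\Theta(m^{1-2^{-k}})$. All the lower bounds also hold under the $\ell_1$ distance for every $n$. In that setting the upper bounds of the first regime lose a factor $O(L)$ in $T$.

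## 1. Introduction

Suppose that we receive samples from $m$ unknown distributions, each sample coming from a uniformly chosen member of the collection. We wish to know whether the means form at most $k$ tight groups. Levi, Ron and Rubinfeld [10] formulated this as a property testing problem. The tester must accept if the means are covered by $k$ intervals of length $\gamma n$. It must reject if obtaining such a cover requires changing the distributions by more than $\epsilon$ on average.

Such a tester learns about individual means through collisions, that is, repeated samples from one distribution. The first $N$-way collisions appear after about $m^{1-1/N}$ samples. We therefore let $S(m)$ be the sample complexity, and define the *collision order* $T=T(k,\gamma,\epsilon)$ by
$$1-\frac1T=\limsup_{m\to\infty}\frac{\ln S(m)}{\ln m}.$$

It is shown in [10] that $T=\tilde O(k^2/\epsilon^2)$, and that $T=\tilde\Omega(\sqrt{\gamma/\epsilon})$ when $k=1$. That paper asks for the exact complexity with one interval, and whether it can be bounded in terms of the ratio $\epsilon/\gamma$. We address these questions for several intervals. The answers turn out to be very sensitive to $k$.

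### 1.1. Our Contributions

Unless stated otherwise, the distance is the normalized Earth Mover's Distance (EMD) and $n\ge1$ is arbitrary. The letters $c$ and $C$ denote positive absolute constants, whose values may change between occurrences.

**RESULTS FOR WIDE CLUSTERS.** Let $k\ge2$, let $k^2\gamma$ and $\epsilon/\gamma$ be at most a small absolute constant, and put $L=\ln(1/\gamma)$. Theorem 1 gives
$$
T=\begin{cases}
\Theta(2^k\gamma/\epsilon) & \text{if } k^k\le L,\\[2pt]
\Theta(\gamma/\epsilon)\cdot\exp\Big(\Theta\Big(\min\big\{k,\sqrt{k\ln(1+L^2/k)}\big\}\Big)\Big) & \text{if } k\le L^2,\\[2pt]
\Theta(1/\epsilon)\cdot\exp\big(-\Theta(L^3/k)\big) & \text{if } k\ge L^2.
\end{cases}
$$

Already for two intervals the collision order is linear in $\gamma/\epsilon$, in contrast to the square root in the one-interval lower bound of [10]. At first, each further interval doubles it. With only $\ln^3(1/\gamma)$ intervals it is $\Theta(1/\epsilon)$, the order needed to learn the entire histogram of the means. Asymptotically fewer intervals do not reach this order.

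The lower bounds hide a constant fraction of the means in a gap of width $\Theta(\epsilon)$ between two intervals. The other $k-2$ intervals form a *screen*, which prevents low-degree polynomials from detecting the gap. The upper bounds show that no placement of the intervals screens substantially better.

**RESULTS FOR NARROW CLUSTERS.** For $k=1$ and the binary domain, about $\sqrt m$ samples suffice once $\gamma/\epsilon$ is a small constant [10]. For $\gamma=0$, a $k$-point measure is determined by $2k$ moments. One might therefore expect $m^{1-1/(2k)}$ samples to suffice whenever $\gamma/\epsilon$ is small in terms of $k$.

Theorem 2 refutes this for every $k\ge3$. For every sufficiently small fixed ratio $\gamma/\epsilon>0$ and all sufficiently small $\epsilon$, the complexity is $\Theta(m^{1-2^{-k}})$. Together with the first regime, this shows that for $k\ge2$ the best bound on $T$ in terms of $k$ and $\gamma/\epsilon$ alone is $\Theta(2^k(1+\gamma/\epsilon))$ (Corollary 3).

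**THE $\ell_1$ DISTANCE.** All the results hold for the $\ell_1$ distance when $n=1$, and all the lower bounds hold for it for every $n$. For general $n$, the upper bounds for wide clusters hold with an additional factor $O(L)$ in $T$ (Theorem 4).

### 1.2. Related Work

The sampling model was introduced in [9], and the closest work is [10]. We know of no earlier lower bound specific to $k\ge2$ intervals. Quantum testers for one interval are studied in [5].

The first $N$ moments determine a measure on $[0,1]$ to within Wasserstein distance $O(1/N)$, and this is tight [8]. This fact governs both learning populations of coins [14] and testing their goodness of fit [6]. It is also the reason for the ceiling $T=O(1/\epsilon)$, which we do not claim as new. The number of tosses per coin needed for mixtures of $k$ exact biases is studied in [11].

Our reductions between samples, moments and polynomials follow a standard method [2, 10, 13, 16]. The new part is the solution of the resulting extremal problem over all placements of the intervals.

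Polynomials that are small on a union of intervals also govern Krylov methods, where Green's functions are a standard tool [4]. It is known there that the positions of eigenvalue clusters matter, and not only their number [3]. Kelner et al. [7] prove that, for a constant number of separated spectral bands, the required degree is essentially multiplicative over the bands. They compensate for each inner step by many outer steps, and the polynomial in our Lemma 10 uses the same idea. Their bands are given, whereas our intervals have a common length and are placed adversarially.

Our analysis for $k\ge L^2$ is a finite, quantitative form of the scale-by-scale reasoning behind Benedicks' criterion for positive harmonic functions [1]. Placing zeros at quantiles of an equilibrium measure, as in Lemma 8, is a classical technique (see [15]).

### 1.3. Extensions and Further Research

We do not determine the constants inside the exponentials of Theorem 1, or whether the factor $L$ in Theorem 4 is necessary. Theorem 1 does not cover $k^2\gamma>c_0$, where $c_0$ is its constant. We also make no attempt to optimize running time or the factors multiplying $m^{1-1/T}$.

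## 2. Preliminaries

Let $\mathcal D=(D_1,\ldots,D_m)$ be a collection of distributions over $\{0,\ldots,n\}$, and let $0<\gamma,\epsilon\le1$. A sample is a pair $(i,j)$, where $i$ is uniform and $j\sim D_i$. Testers must succeed with probability at least $2/3$.

Let $p_i\in[0,1]$ be the mean of $D_i$ divided by $n$. The *histogram* of $\mathcal D$ is $\nu_{\mathcal D}=\frac1m\sum_i\delta_{p_i}$, where $\delta_x$ is the unit mass at $x$. A *$(k,\gamma)$-set* is a union of $k$ closed intervals of length $\gamma$, possibly overlapping. Put
$$\Delta_k(\nu)=\inf_K\int \operatorname{dist}(x,K)\,d\nu(x),$$
where $K$ ranges over $(k,\gamma)$-sets. For $\nu$ on $[0,1]$ we may take $K\subseteq[0,1]$. The function $\Delta_k$ is $1$-Lipschitz in the Wasserstein distance $W_1$.

Under normalized EMD, moving a normalized mean from $p$ to $y$ costs exactly $|p-y|$ [10, Section 5]. Hence $\mathcal D$ is $\epsilon$-far if and only if $\Delta_k(\nu_{\mathcal D})>\epsilon$.

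The $\ell_1$ distance is at least twice the normalized EMD, with equality for $n=1$. By mixing with a point mass at $0$ or $n$, we can lower $p$ to $y$ at $\ell_1$ cost at most $2(p-y)/p$, and raise it to $y$ at cost at most $2(y-p)/(1-p)$. In particular, moving $p$ into a $(k,\gamma)$-set $K\subseteq[0,1]$ costs at most $2\operatorname{dist}(p,K)/\gamma$.

### 2.1. From Moments to Samples

An *$N$-pair* for $(k,\gamma,\epsilon)$ consists of compactly supported probability measures $\nu^+,\nu^-$ on $\mathbb R$ such that:

- $\nu^+$ is supported on a $(k,\gamma)$-set;
- $\Delta_k(\nu^-)>2\epsilon$;
- the two measures give the same integral to every polynomial of degree less than $N$.

**LEMMA 1.** *If there is an $N$-pair supported in an interval of length $1$, then $S(m)\ge Nm^{1-1/N}/12$ for all $m\ge100/\epsilon^2$. In particular, $T\ge N$.*

*Proof.* Translate the pair into $[0,1]$. Draw $p_1,\ldots,p_m$ independently from $\nu^+$ or from $\nu^-$, and set $D_i(n)=p_i=1-D_i(0)$. In the first case the collection has the property. In the second case $\mathbb E\,W_1(\nu_{\mathcal D},\nu^-)\le1/(2\sqrt m)$, as one sees by integrating the standard deviation of the empirical distribution function. So the collection is $\epsilon$-far with probability at least $19/20$.

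Condition on the indices of $s$ samples. If no index occurs $N$ times, the probability of each outcome is a product of integrals of polynomials of degree less than $N$, and is the same in both cases. For $s\le Nm^{1-1/N}/12$, some index occurs at least $N$ times with probability at most $\binom sNm^{1-N}\le(e/12)^N<1/4$. A tester, however, needs an advantage of at least $1/3-1/20>1/4$. □

**LEMMA 2.** *Consider either distance. Suppose that for every $(k,\gamma)$-set $K\subseteq[0,1]$ there is a polynomial $P$ of degree at most $N$ such that $|P|\le1$ on $K$, and $\int P\,d\nu_{\mathcal D}\ge3$ for every $\epsilon$-far $\mathcal D$. Then $S(m)=O(N\gamma^{-4}\epsilon^{-2}m^{1-1/N})$ for all $m$. In particular, $T\le N$.*

*Proof.* Interpolate $P$ at $N+1$ equally spaced points spanning one interval of $K$. The absolute values of its coefficients then sum to at most
$$\sum_{l=0}^N\frac{2^N}{(\gamma/N)^N\,l!\,(N-l)!}\le(4e/\gamma)^N.$$
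Put $\eta=(\gamma/11)^N$. It follows that the histogram of a far collection differs from every probability measure on $K$ by more than $2\eta$ in one of the first $N$ moments. So it suffices to estimate these moments to within $\eta$.

Take $\operatorname{Poi}(\lambda m)$ samples, and retain each sample $(i,j)$ with probability $j/n$. The retained counts $X_i\sim\operatorname{Poi}(\lambda p_i)$ are independent. Writing $(X)_l$ for the falling factorial, $\frac1m\sum_i(X_i)_l/\lambda^l$ is an unbiased estimate of the $l$-th moment. For $l\le N$, its variance is at most
$$\frac1m\sum_{r=1}^l\binom lr^2r!\,\lambda^{-r}\le\frac1m\Big(1+\frac N\lambda\Big)^N.$$
Set $\lambda=5000N\gamma^{-2}m^{-1/N}$. If $\lambda\le N$, the variance is at most $20^{-N}\eta^2$, and Chebyshev's inequality gives all $N$ estimates with probability at least $19/20$.

Otherwise $m^{1/N}<5000/\gamma^2$, and we use $\lambda=(40/(\gamma\epsilon))^2$ instead. With probability at least $9/10$, the histogram of the numbers $X_i/\lambda$ is within $W_1$ distance $\gamma\epsilon/4$ of $\nu_{\mathcal D}$. This suffices, because far collections have $\Delta_k>\gamma\epsilon/2$ under either distance.

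In both cases we abort if the number of samples exceeds $20$ times its mean. □

### 2.2. Green's Functions

We use the following standard facts (see [12]). Let $K\subset\mathbb R$ be a finite union of nondegenerate compact intervals. It carries a probability measure $\omega$, its *equilibrium measure*, for which the *Green's function*
$$g(w)=\int\ln|w-u|\,d\omega(u)-\ln\operatorname{cap}(K)$$
is continuous on $\mathbb C$, zero on $K$, and positive and harmonic elsewhere. The measure $\omega$ has a density $\omega'$ that is continuous in the interior of $K$. The Bernstein–Walsh inequality states that $|Q(w)|\le e^{g(w)\deg Q}\max_K|Q|$ for every polynomial $Q$.

For real $x$ and $y$, the definition gives
$$g(x+\mathrm iy)=g(x)+\frac12\int\ln\Big(1+\frac{y^2}{(x-u)^2}\Big)d\omega(u).\tag{2.1}$$
Thus $g$ increases with $|y|$. Also, if $J$ is an interval of length $\ell$ containing $x$, and $y>0$, then
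$$\omega(J)\ln(y/\ell)\le g(x+\mathrm iy).\tag{2.2}$$

For $w,w'$ in the upper half-plane, put $\Gamma(w,w')=2+|w-w'|^2/(\operatorname{Im}w\operatorname{Im}w')$. Their hyperbolic distance is at most $\ln\Gamma(w,w')$, so Harnack's inequality gives $g(w)\le\Gamma(w,w')g(w')$.

Let $I(r)$ be the mean of $g$ on the circle $|w|=r$, and let $M(r)=\omega([-r,r])$. Harnack's inequality and (2.1) imply
$$g(w)\le3g(\mathrm ir)\ \text{ if }\ |\operatorname{Re}w|,|\operatorname{Im}w|\le r,\qquad\qquad g(\mathrm ir)/6\le I(r)\le3g(\mathrm ir).\tag{2.3}$$
For the lower bound on $I(r)$, note that $g\ge g(\mathrm ir)/4$ on the two thirds of the circle where $|\operatorname{Im}w|\ge r/2$.

By Poisson's formula in the half-plane,
$$\psi(y):=\frac{g(\mathrm iy)}y=\frac1\pi\int\frac{g(u)\,du}{u^2+y^2},\qquad \psi(r)-\psi(2r)=\frac1\pi\int\frac{3r^2g(u)\,du}{(u^2+r^2)(u^2+4r^2)}.\tag{2.4}$$
In particular, $\psi$ is decreasing. If $0$ is interior to $K$, then (2.1) gives $\psi(0^+)=\pi\omega'(0)$.

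Finally, for real $x$ with $|x|\le r<R$, the Poisson–Jensen formula reads
$$g(x)=h(x)-\int_{-R}^R\ln\frac{R^2-xy}{R|x-y|}\,d\omega(y),\qquad \frac{R-r}{R+r}\,I(R)\le h(x)\le\frac{R+r}{R-r}\,I(R).\tag{2.5}$$
The logarithmic kernel is nonnegative, and lies between $\ln\frac{R-r}{|x-y|}$ and $\ln\frac{2R}{|x-y|}$. Taking $x=0$ gives
$$I(R)=g(0)+\int_0^RM(r)\,\frac{dr}r.\tag{2.6}$$
All these statements also hold with any other real point in place of the origin.

## 3. Results for Wide Clusters

Write $L=\ln(1/\gamma)$ and $\Phi=\min\{k,\sqrt{k\ln(1+L^2/k)}\}$. Note that $\Phi\le L$.

**THEOREM 1.** *There is an absolute constant $c_0>0$ such that the following holds under EMD, for all $n\ge1$, $k\ge2$, $0<\gamma\le c_0/k^2$ and $0<\epsilon\le c_0\gamma$.*

1. *If $k^k\le L$, then $c\,2^k\gamma/\epsilon\le T\le C\,2^k\gamma/\epsilon$.*
2. *In all cases, $c\,e^{c\Phi}\gamma/\epsilon\le T\le C\,e^{C\Phi}\gamma/\epsilon$.*
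3. *If $k\ge L^2$, then $c\,e^{-CL^3/k}/\epsilon\le T\le C\,e^{-cL^3/k}/\epsilon$.*

The bounds are obtained through Lemmas 1 and 2, so they also hold in the non-asymptotic forms stated there. The constant $c_0$ is chosen last, which allows us to assume that $L$ is large.

### 3.1. A Lower Bound

Put $\tau=60\epsilon\le\gamma/2$. For a finite set $Z$ of nonzero reals and $z\in Z$, let $d_Z(z)$ be the distance from $z$ to the other points of $Z\cup\{0\}$. Call $Z\subset[-1/4,1/4]$ a *screen* if
$$|Z|\le k-2,\qquad d_Z(z)\ge4\gamma\ \text{ for all } z\in Z,\qquad\sum_{z\in Z}\gamma/d_Z(z)\le10.$$
Throughout this subsection, $g$ and $\omega$ belong to the set
$$K=[-\tau-\gamma,-\tau]\ \cup\ [\tau,\tau+\gamma]\ \cup\ \bigcup_{z\in Z}[z-\gamma/2,z+\gamma/2].$$

**LEMMA 3.** *Every screen yields an $N$-pair in $[-1/2,1/2]$ with $N\ge c\gamma/(\epsilon\,g(\mathrm i\gamma))$.*

**LEMMA 4.** *Under the assumptions of Theorem 1, there are screens satisfying, respectively:*

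1. *$g(\mathrm i\gamma)\le C2^{-k}$, if $k^k\le L$;*
2. *$g(\mathrm i\gamma)\le Ce^{-c\Phi}$;*
3. *$g(\mathrm i\gamma)\le C\gamma e^{CL^3/k}$, if $k\ge L^2$.*

The lower bounds in Theorem 1 follow immediately from Lemmas 1, 3 and 4.

#### 3.1.1. Proof of Lemma 3

We first bound $g$ in a small gap.

**LEMMA 5.** *Let $v$ be continuous on the square of side $2\ell$ centered at a real point $x$. Suppose that $v$ is harmonic in the interior of the square off $K$, and that $v(w)\ge|\operatorname{Im}w|$. Then $g(x)\le6v(x)g(x+\mathrm i\ell)/\ell$.*

*Proof.* The function $b(w)=\operatorname{Re}\big((w-x)^2\big)/\ell^2+2v(w)/\ell$ is at least $1$ on the boundary of the square, and is nonnegative on the real axis. By (2.3) and the maximum principle, $g\le3g(x+\mathrm i\ell)\,b$ on the square. □

*Proof of Lemma 3.* Apply Lemma 5 with $x=0$, $\ell=\gamma$ and $v(w)=\operatorname{Re}\sqrt{\tau^2-w^2}$. This gives $g(0)\le6\tau g(\mathrm i\gamma)/\gamma$. Let $N=\lceil1/g(0)\rceil$.

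By the Bernstein–Walsh inequality, $|Q(0)|\le e\max_K|Q|$ whenever $\deg Q<N$. The Hahn–Banach and Riesz theorems therefore give a signed measure $\sigma=\sigma_+-\sigma_-$ on $K$, of total variation at most $e$, with $\int Q\,d\sigma=Q(0)$ for all these $Q$. Since $\sigma$ has total mass $1$, the mass of $\sigma_+$ is less than $2$.

Next we add atoms that force any cheap cover to use all $k$ intervals elsewhere. Extend $Z$ to a set $Z'$ of exactly $k-2$ points by adding points $1/4+j/(4k)$, for $j=1,2,\ldots$. Then $d_{Z'}\ge4\gamma$ and $\sum_{z\in Z'}\gamma/d_{Z'}(z)\le10+4k^2\gamma\le11$. Define
$$\alpha=\delta_{-\tau-\gamma}+\delta_{\tau+\gamma}+\sum_{z\in Z'}\frac{2\tau}{d_{Z'}(z)}\,\delta_z.$$
Its mass is at most $13$. Let $\nu^+$ and $\nu^-$ be the normalizations of $\sigma_++\alpha$ and $\delta_0+\sigma_-+\alpha$. These two measures have the same mass, which is less than $15$, and agree on polynomials of degree less than $N$. The first is supported on a $(k,\gamma)$-set.

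Consider the open intervals of radius $\tau/2$ about $0$ and $\pm(\tau+\gamma)$, and those of radius $d_{Z'}(z)/4$ about the points $z\in Z'$. Any two of these $k+1$ open intervals are separated by a gap of at least $\gamma$. Hence every $(k,\gamma)$-set misses one of them. Before normalization, the atom at its center contributes at least $\tau/2$ to the integral of the distance. Thus $\Delta_k(\nu^-)>\tau/30=2\epsilon$. □

#### 3.1.2. Proof of Lemma 4

The next lemma shows that about $\ln(R/\gamma)$ evenly spaced short intervals act like one interval of length comparable to $R$.

**LEMMA 6.** *Suppose that $K\cap[-R/2,R/2]$ contains $A\ge1$ intervals of length $\gamma$ whose centers are equally spaced at distance $d\ge2\gamma$, where $Ad\ge R/8$. Then, for an absolute constant $C_1$,*
$$I(R)\le C_1\Big(1+\frac1A\ln\frac R\gamma\Big)M(R).$$

*Proof.* Average (2.5) over $x$ in these intervals, where $g(x)=0$ and $h(x)\ge I(R)/3$. Fix $y$. On any one interval, the mean of the kernel is at most $\ln(4eR/\gamma)$. For $j\ge1$, the $(j+1)$-st nearest interval is at distance at least $jd/4$ from $y$. The averaged kernel is therefore at most
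$$\frac1A\Big(\ln\frac{4eR}\gamma+\sum_{j=1}^{A-1}\ln\frac{64A}j\Big)\le C+\frac1A\ln\frac R\gamma.\qquad\square$$

Taking $A=1$ and $R=4\gamma$, and using (2.3), we obtain for every screen
$$g(\mathrm i\gamma)\le CM(4\gamma).\tag{3.1}$$
So the empty screen proves Item 1 for bounded $k$, and Item 2 for bounded $\Phi$.

*Proof of Item 1.* We may assume that $k$ is large. For $0\le j\le k-2$, put $s_j=k^{j+1}$, $z_j=\gamma e^{s_j}$ and $R_j=kz_j$. Since $k^k\le L$, we have $z_{k-2}\le\sqrt\gamma$, and $Z=\{z_1,\ldots,z_{k-2}\}$ is a screen.

Let $J_j$ be the interval centered at $z_j$. The rest of $K\cap[-R_j,R_j]$ lies in $[-R_{j-1},R_{j-1}]$, at distance at least $z_j/2$ from $J_j$. Averaging (2.5) over $J_j$ gives
$$(1-4/k)\,I(R_j)\le\omega(J_j)\big(s_j+\ln(4ek)\big)+M(R_{j-1})\ln(4k).$$
On the other hand, (2.6) gives $I(R_j)\ge(1-1/k)s_jM(R_{j-1})$. As $s_j\ge k^2$, it follows that $\omega(J_j)\ge(1-C/k)M(R_{j-1})$, and hence $M(R_j)\ge(2-C/k)M(R_{j-1})$. Since $M\le1$, we get $M(R_0)\le C2^{-k}$. Now apply (3.1). □

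*Proof of Item 2.* We use $B$ blocks of $A$ intervals each. Let $A_0=\max\{8C_1,10\}$, and set
$$B=\Big\lfloor\frac\Phi{40A_0}\Big\rfloor,\qquad A=\Big\lfloor\min\Big\{\frac k{2B},\frac L{10}\Big\}\Big\rfloor,$$
where we may assume that $B\ge1$. Then $A\ge A_0$ and $AB\le k/2\le k-2$. We claim that
$$A\ln\frac L{2A}\ge\frac\Phi{40}\ge A_0B.\tag{3.2}$$
The function $a\ln(L/(2a))$ increases for $a\le L/10$, and $A\ge a:=\min\{k/\Phi,L\}/20$. So it is enough to check the first inequality at $a$.

- If $k/\Phi\ge L$, the value at $a$ is $(L/20)\ln10\ge\Phi/40$.
- Otherwise $k<L^2$ and $\Phi\ge\sqrt k/2$. Then $L/(2a)\ge5L/\sqrt k\ge\sqrt{1+L^2/k}$, and the value at $a$ is at least $k\ln(1+L^2/k)/(40\Phi)\ge\Phi/40$.

For $1\le j\le B$, put $s_j=A(1+A_0/A)^{j-1}$ and $R_j=\gamma e^{s_j}$. By (3.2), $s_j\le L/2$. Let
$$Z=\Big\{\frac{R_j}4+\frac{lR_j}{8A}\ :\ 1\le j\le B,\ 0\le l<A\Big\}.$$
Since $s_{j+1}-s_j\ge A_0$, the points of the $j$-th block have $d_Z\ge R_j/(8A)\ge4\gamma$. Also $\sum_z\gamma/d_Z(z)\le16A^2e^{-A}\le10$. Thus $Z$ is a screen.

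By (2.6), Lemma 6 and $s_{j+1}\le2s_j$,
$$\frac{A_0s_j}A\,M(R_j)\le I(R_{j+1})\le\frac{4C_1s_j}A\,M(R_{j+1}).$$
Hence $M(R_{j+1})\ge2M(R_j)$, and $M(4\gamma)\le2^{1-B}$. Now apply (3.1). □

*Proof of Item 3.* Put $r_j=2^j\gamma$ for all integers $j$. Let $j^*$ be the largest index with $r_{j^*}\le1/8$, so that $j^*\le3L/2$. Let $\kappa$ be the largest power of $2$ not exceeding $k/(6L)$. For $3\le j\le j^*$, put
$$\kappa_j=\min\{2^{\lfloor j/3\rfloor},\kappa\},\qquad d_j=r_j/\kappa_j.$$
Then $d_3=4\gamma$ and $d_{j+1}\in\{d_j,2d_j\}$. Let $Z$ consist, for each such $j$, of the multiples of $d_j$ with absolute value in $[r_j,r_{j+1})$. This is a screen: $|Z|\le2\kappa j^*\le k/2$, and
$$\sum_z\gamma/d_Z(z)\le4\sum_j\kappa_j^22^{-j}\le4\sum_{j\ge3}2^{-j/3}<10.$$

We first show that $g$ is small on the real axis. Let $4\le j<j^*$ and $r_j\le|x|<r_{j+1}$. Put $d=d_{j+1}$ and $a=\sin(\pi\gamma/(2d))\ge\gamma/d$. With $g_{[-a,a]}$ denoting the Green's function of $[-a,a]$, define
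$$v(w)=\frac d\pi\,g_{[-a,a]}\big(\sin(\pi w/d)\big).$$
This function is harmonic off the intervals of length $\gamma$ centered at multiples of $d$. Those intervals that come within $r_j/4$ of $x$ belong to $K$. We have $v(w)\ge|\operatorname{Im}w|$, because $g_{[-a,a]}\ge g_{[-1,1]}$ and $g_{[-1,1]}(\sin\zeta)=|\operatorname{Im}\zeta|$. On the real axis, $v\le(d/\pi)\ln(2d/\gamma)$.

Lemma 5 with $\ell=r_j/4$, followed by Harnack's inequality, gives
$$g(x)\le\beta_j\,g(\mathrm ir_j)\quad\text{for } r_j\le|x|<r_{j+1},\tag{3.3}$$
with $\beta_j=Cj/\kappa_j$. For all other integers $j$, (3.3) holds with $\beta_j=6$, by (2.1) and Harnack's inequality.

Now use the second formula in (2.4) with $r=r_j$, and split the integral into the ranges $r_l\le|u|<r_{l+1}$. For $l\le j$ we have $g(\mathrm ir_l)\le r_{j+1}\psi(r_{j+1})$, and for $l>j$ we have $g(\mathrm ir_l)\le r_l\psi(r_{j+1})$. With (3.3), this yields
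$$\psi(r_j)\le\Big(1+C\sum_l2^{-|j-l|}\beta_l\Big)\psi(r_{j+1}).$$
Multiply over $0\le j<j^*$. The indices $l<4$ and $l\ge j^*$ contribute a bounded factor, and
$$\sum_{l=4}^{j^*-1}\beta_l\le C\sum_{l\ge4}l\,2^{-l/3}+C(j^*)^2/\kappa\le C(1+L^3/k).$$
Therefore $\psi(\gamma)\le Ce^{CL^3/k}\psi(r_{j^*})$.

Finally, $k\ge L^2$ implies $\kappa_{j^*}\ge cL$. Lemma 6 with $R=4r_{j^*}$ and $A=\kappa_{j^*}$ gives $I(R)\le C$. Since $r_{j^*}>1/16$, we conclude that $\psi(r_{j^*})\le C$. □

### 3.2. An Upper Bound

We show that the equilibrium density of a $(k,\gamma)$-set is nowhere too small. We then turn this into the polynomial required by Lemma 2.

**LEMMA 7.** *Let $K\subseteq[0,1]$ be a $(k,\gamma)$-set. At every interior point of $K$:*

1. *$\gamma\omega'\ge c2^{-k}$;*
2. *$\gamma\omega'\ge ce^{-C\Phi}$, if $\gamma\le c_0$;*
3. *$\omega'\ge ce^{cL^3/k}$, if $\gamma\le c_0$ and $L^2\le k\le\gamma^{-1/2}$.*

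**LEMMA 8.** *Let $K\subseteq[0,1]$ be a $(k,\gamma)$-set with $\omega'\ge\rho>0$ in its interior. Let $0<\tau\le\gamma/2$, and let $q\ge1$ be an integer. There is a nonnegative polynomial $P$ of degree at most $Cq/(\rho\tau)$ such that:*

1. *$P\le6\cdot4^{-q}\tau$ on $K$;*
2. *$P(x)\ge\operatorname{dist}(x,K)$ for all $x\in[0,1]$ with $\operatorname{dist}(x,K)\ge3\tau$.*

*Proof of the upper bounds in Theorem 1.* Take $q=1$ and $\tau=\epsilon/12$. Then $P\le\epsilon/8$ on $K$, and $P\ge\operatorname{dist}(\cdot,K)-\epsilon/4$ on $[0,1]$. So $4P/\epsilon$ satisfies the hypothesis of Lemma 2, and $T\le C/(\rho\epsilon)$. Substitute the bounds of Lemma 7. □

If $k<L^2$, we may regard $K$ as a $(\lceil L^2\rceil,\gamma)$-set and obtain $T\le Ce^{-cL}/\epsilon$. Thus, throughout the range of Theorem 1, $T=\Omega(1/\epsilon)$ if and only if $k=\Omega(L^3)$.

#### 3.2.1. Proof of Lemma 7

Translate the given point to $0$, so that $K\subseteq[-1,1]$, and put $W=\gamma\omega'(0)$. List the intervals $J_1,\ldots,J_k$ by increasing distance from $0$, and write these distances as $\gamma e^{s_j}$. Thus $s_1=-\infty$ and $s_k\le L$. Put $s_{k+1}=\infty$, and define
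$$M_j=\omega(J_1\cup\cdots\cup J_j),\qquad U(s)=I(\gamma e^s).$$
By (2.6), $U'(s)=M(\gamma e^s)\le M_j$ for $s<s_{j+1}$.

By (2.3) and (2.4), $U(s)\le3\pi e^sW$. If $s\ge\max\{0,s_j\}$, then $M_j\le M(\gamma e^{s+1})\le U(s+2)$. Hence
$$U(s)+M_j\le Ce^sW\qquad\text{for } s\ge\max\{0,s_j\}.\tag{3.4}$$

When $s_j>0$, apply (2.2) at the point of $J_j$ nearest to $0$, with $y=\gamma e^{s_j}$. Together with (2.3), this gives $\omega(J_j)\le18U(s_j)/s_j$. We deduce that for $j<l$, $A>0$ and $0<a\le s_{j+1}\le s_l\le b$,
$$M_l\le(b/a)^A\,e^{18(l-j)/A}\big(M_j+AU(a)/a\big).\tag{3.5}$$
To see this, follow $V=M_t+AU(s)/s$ as $s$ grows from $a$ to $s_l$. The index $t$ starts at $j$, and is incremented whenever $s$ reaches $s_{t+1}$. Between increments $V'\le AV/s$, and each increment multiplies $V$ by at most $1+18/A$.

*Proof of Item 1.* Put $F_j=\max\{M_j,U(1)\}$. Then $U(s)\le sF_j$ for $1\le s\le s_{j+1}$. Start at the largest $j$ with $s_j\le3$, where $F_j\le CW$ by (3.4). We advance $j$ to $k$ in steps.

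At a given step, let $s=s_{j+1}>3$, and let $q$ be the number of indices $l>j$ with $s_l\le2s$. Inequality (3.5) with $a=s$, $b=2s$ and $A=\sqrt q$ gives $F_{j+q}\le e^{20\sqrt q}F_j$. If $q\ge900$, this is at most $2^qF_j$, and we advance to $j+q$.

If $q<900$, then $U'\le CF_j$ on $[s,2s]$, so $U(s+\ln s)\le(s+C\ln s)F_j$. Apply (2.5) at the point of $J_{j+1}$ nearest to $0$, with $r=\gamma e^s$ and $R=sr$. The kernel is at least $s$ on $J_{j+1}$, so
$$s\,\omega(J_{j+1})\le\frac{s+1}{s-1}\,U(s+\ln s).$$
Consequently $F_{j+1}\le2(1+Cs^{-1}\ln s)F_j$, and we advance to $j+1$.

Fewer than $900$ steps of the second kind have $s$ in any given range $[2^t,2^{t+1})$, because the value of $q$ at the first of them counts all of them. The product of the factors $1+Cs^{-1}\ln s$ is therefore bounded. We conclude that $1\le F_k\le C2^kW$. □

*Proof of Item 2.* If $k>L^2$, then $\Phi\ge L/2$, and (3.4) with $s=L$ and $j=k$ gives $W\ge ce^{-L}$.

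Suppose that $k\le L^2$. Put $a=\sqrt k$, $b=L+\sqrt k$ and $\ell=\ln(b/a)$, so that $\ln2\le\ell\le\ln(1+L^2/k)$. Let $j$ be the largest index with $s_j\le a$. Use (3.5) with $l=k$ and $A=\sqrt{k/\ell}\le2a$, and then (3.4). (If $j=k$, use (3.4) alone.) This gives
$$1\le Ce^{19\sqrt{k\ell}+\sqrt k}\,W.$$
Together with Item 1, this proves the claim. □

*Proof of Item 3.* There are at least $L/3$ values $r=2^{-j}$ in $[\gamma^{1/4},1/2]$. Each interval of $K$ meets at most two of the ranges $[r,2r]$. So at least $L/6$ of these ranges meet at most $12k/L$ intervals. Fix such a range.

Divide it into $p=\lceil C_2k/L^2\rceil$ cells of length $4\ell=r/p$, where $C_2$ is a large absolute constant. For small $c_0$ we have $p\le k\le\gamma^{-1/2}$, and hence $\ln(\ell/\gamma)\ge L/5$. Each interval meets at most two cells, so at least half of the cells meet at most $48L/C_2$ intervals.

Let $x$ be the center of such a cell. By (2.2) and Harnack's inequality, each interval meeting the cell has equilibrium mass at most $30g(x+\mathrm i\ell)/L$. The cell therefore has mass at most $1440g(x+\mathrm i\ell)/C_2$.

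Apply (2.5) in the disk of radius $2\ell$ about $x$, and average over $[x-\ell,x+\ell]$. The harmonic term is at least $g(x+\mathrm i\ell)/18$ by (2.3), and the averaged kernel is at most $\ln(4e)$. For large $C_2$, the mean of $g$ on this segment is thus at least $g(x+\mathrm i\ell)/36$. Moreover, $g(x+\mathrm iy)/y$ decreases in $y$, so
$$g(x+\mathrm i\ell)\ge\frac\ell{2r}\,g(x+2\mathrm ir)\ge\frac\ell3\,\psi(2r).$$

Summing over the cells gives $\int_r^{2r}g\ge cr^2\psi(2r)/p$. By (2.4), $\psi(r)\ge(1+c/p)\psi(2r)$. Since $\psi$ is decreasing, and $\psi(1)\ge(\ln2)/2$ by (2.1), we obtain
$$\pi\omega'(0)\ge c(1+c/p)^{L/6}\ge ce^{cL^3/k}.\qquad\square$$

#### 3.2.2. Proof of Lemma 8

Let $t=\lceil C_3/(\rho\tau)\rceil$, where $C_3$ is a large absolute constant. In this proof the generic constants $c$ and $C$ do not depend on $C_3$ until it is fixed. Note that $\rho\tau\le1$. Write $d(z)=\operatorname{dist}(z,K)$. The main step is to construct, for each real $z$ with $d(z)\ge2\tau$, a real polynomial $Q_z$ of degree at most $t$ such that
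$$|Q_z(z')|\ge1\ \text{ for real } z' \text{ with } |z'-z|\le d(z)/2,\qquad|Q_z(x)|\le\frac\tau{|x-z|}\ \text{ for } x\in K.\tag{3.6}$$

**Discretization.** Choose $y_1,\ldots,y_t\in K$ with $t\,\omega((-\infty,y_j])=j-1/2$. Put
$$Q(w)=\operatorname{cap}(K)^{-t}\prod_j(w-y_j),\qquad G=tg,\qquad E=\ln|Q|-G.$$
The function $\xi(y)=\#\{j:y_j\le y\}-t\,\omega((-\infty,y])$ has compact support, satisfies $|\xi|\le1/2$, and is locally constant off $K$. For $\operatorname{Im}w>0$, integration by parts gives $E(w)=\operatorname{Re}\int\xi(y)(w-y)^{-1}dy$. Hence, for every constant $a$,
$$|\nabla E(w)|=\Big|\int_{\mathbb R}\frac{\xi(y)-a}{(w-y)^2}\,dy\Big|.\tag{3.7}$$
Taking $a=0$ gives $|\nabla E|\le2/\operatorname{Im}w$. Therefore $e^{E(w)-E(w')}\le\Gamma(w,w')^2$ in the upper half-plane.

**A lower bound near $z$.** Fix $z$, and put
$$d=d(z),\qquad Y=d/\tau\ge2,\qquad w_0=z+\mathrm id/2,\qquad H=G(w_0).$$
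Let $z^*\in K$ be nearest to $z$, and let $J^*\subseteq K$ be an interval of length $\tau$ with endpoint $z^*$. Then $t\omega(J^*)\ge C_3$. By (2.2) at $z^*+\mathrm id$ and Harnack's inequality,
$$H\ge(C_3/5)\ln Y.\tag{3.8}$$
Taking $a=\xi(z)$ in (3.7) gives $|\nabla E(w)|\le4/d$ when $|\operatorname{Re}w-z|\le d/2$. Harnack's inequality in the disk of radius $d$ about $z$ gives $G(z')\ge H/9$ for $|z'-z|\le d/2$. So, for real $z'$ in this range,
$$|Q(z')|\ge e^{H/9+E(w_0)-4}.\tag{3.9}$$

**An upper bound near $K$.** Let $x\in K$ and $X=|x-z|/d\ge1$. For $0<y\le\tau$ we have $\Gamma(w_0,x+\mathrm iy)\le4X^2d/y$. By (2.3), $G\le12X^2YH$ on the disk of radius $\tau$ about $x$.

One of the two real radii of this disk lies in $K$, say the left one. Compare $G$ with $2\operatorname{Re}\big(((w-x)/\tau)^{1/3}\big)$. This function is nonnegative, is harmonic in the disk off that radius, and is at least $1$ on the circle. The maximum principle gives $G(x+\mathrm iy)\le24X^2YH(y/\tau)^{1/3}$.

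Set $\eta=\tau(24X^2YH)^{-3}$. Then $G(x+\mathrm i\eta)\le1$, and
$$|Q(x+\mathrm i\eta)|\le e^{1+E(w_0)}(4X^2d/\eta)^2\le Ce^{E(w_0)}X^{16}Y^8H^6.\tag{3.10}$$

**Removing zeros.** The interval $J^*$ contains at least $C_3-1$ of the points $y_j$. Choose $17$ of them, and let $\tilde Q$ be $Q$ divided by the corresponding factors $w-y_j$. Each removed zero $y$ satisfies $|y-z|\le3d/2$. Hence $|z'-y|\le2d$ for $z'$ as in (3.9), and
$$|x+\mathrm i\eta-y|\ge cXd\,Y^{-4}H^{-3}.$$
Indeed, the left side is at least $Xd/2$ when $X\ge3$, and at least $\eta$ when $X<3$.

All zeros of $\tilde Q$ are real, so $|\tilde Q(x)|\le|\tilde Q(x+\mathrm i\eta)|$. By (3.9) and (3.10),
$$\frac{|\tilde Q(x)|}{|\tilde Q(z')|}\le Ce^{-H/9}X^{-1}Y^{76}H^{57}.$$
By (3.8), for large $C_3$ this is at most $1/(XY)=\tau/|x-z|$. Dividing $\tilde Q$ by its minimum modulus on $[z-d/2,z+d/2]$ gives (3.6).

**Summation.** The removed zeros can be chosen to depend only on $z^*$, so the coefficients of $Q_z$ are piecewise continuous in $z$. Define
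$$P(x)=\frac32\int_{\{z\in[-1,2]\,:\,d(z)\ge2\tau\}}Q_z(x)^{2q}\,dz.$$
On $K$ we have $P\le3\int_{2\tau}^\infty(\tau/v)^{2q}dv\le6\cdot4^{-q}\tau$. Now let $x\in[0,1]$ with $d(x)\ge3\tau$. Every $z$ within $d(x)/3$ of $x$ satisfies $d(z)\ge2\tau$ and $|x-z|\le d(z)/2$. Hence $P(x)\ge d(x)$. □

## 4. Results for Narrow Clusters

In this regime we can determine the exponent exactly.

**THEOREM 2.** *For every $k\ge1$ there is $c_k>0$ with the following property. Fix $0<\theta\le c_k$, let $\epsilon$ be sufficiently small in terms of $k$ and $\theta$, and put $\gamma=\theta\epsilon$. Then under EMD, for every $n\ge1$,*
$$S(m)=\Theta\big(m^{1-2^{-k}}\big)\quad\text{as } m\to\infty,$$
*with implied constants depending on $k$, $\gamma$ and $\epsilon$. The lower bound holds for every fixed $\theta>0$.*

### 4.1. A Lower Bound

One additional, distant interval doubles the order of a pair. In the next lemma $\gamma$ and $\epsilon$ are arbitrary positive numbers.

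**LEMMA 9.** *If there is an $N$-pair for $(k,\gamma,\epsilon)$, then there is a $2N$-pair for $(k+1,\gamma,\epsilon)$.*

*Proof.* Let $(\nu^+,\nu^-)$ be the given pair. Choose distinct points $x_1,\ldots,x_N$ in one of the $k$ intervals covering the support of $\nu^+$. For large $R$, consider the $2N$ nodes $x_j$ and $x_j+R$, with Lagrange basis polynomials $\ell_y$. The signed measure
$$\sigma=\sum_y\Big(\int\ell_y\,d(\nu^--\nu^+)\Big)\delta_y$$
agrees with $\nu^--\nu^+$ on all polynomials of degree less than $2N$.

We claim that the total variation of $\sigma$ tends to $0$ as $R\to\infty$. For $y=x_j$, the polynomial $\ell_y$ converges locally uniformly to a polynomial of degree $N-1$, which $\nu^--\nu^+$ annihilates. For $y=x_j+R$, we have $\ell_y=O(R^{N-1}/R^N)$ on bounded sets. This proves the claim.

Put $\alpha=R^{-1/2}\delta_{x_1+R}$, and normalize
$$\nu^++\sigma_++\alpha\qquad\text{and}\qquad\nu^-+\sigma_-+\alpha.$$
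These measures agree on polynomials of degree less than $2N$, and their common mass tends to $1$. The first is supported on a $(k+1,\gamma)$-set.

Let $K'$ be any $(k+1,\gamma)$-set. If it is at distance at least $R/2$ from $x_1+R$, then $\alpha$ contributes at least $\sqrt R/2$ to the integral of $\operatorname{dist}(\cdot,K')$. Otherwise one interval of $K'$ is at distance at least $R/2-O(1)$ from the support of $\nu^-$. In that case
$$\int\operatorname{dist}(x,K')\,d\nu^-\ge\min\{\Delta_k(\nu^-),\,R/2-O(1)\}.$$
Since $\Delta_k(\nu^-)>2\epsilon$, the normalized measures form the required pair for large $R$. □

The measures $\delta_0$ and $(\delta_{-a}+\delta_a)/2$, with $a=\theta/2+3$, form a $2$-pair for $(1,\theta,1)$. By Lemma 9, there is a $2^k$-pair for $(k,\theta,1)$. Scaling by $\epsilon$ turns it into a pair for $(k,\theta\epsilon,\epsilon)$, which fits in a unit interval when $\epsilon$ is small. Lemma 1 now gives the lower bound in Theorem 2.

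### 4.2. A Matching Upper Bound

**LEMMA 10.** *Let $N=2^{k-1}$ and $c_k=6^{-N-1}/\sqrt{3k}$. If $\gamma\le c_k\epsilon$, then under EMD the hypothesis of Lemma 2 holds with degree $2^k$.*

*Proof.* Let $x_1,\ldots,x_k$ be the centers of the intervals of $K$. Put $\tau=\epsilon/6$ and $d(z)=\min_j|z-x_j|$. Given $z$ with $d(z)\ge\tau$, number the centers so that the distances $d_j=|z-x_j|$ are nondecreasing. Define
$$Q_z(x)=2^N\prod_{j=1}^k\Big(\frac{x-x_j}{z-x_j}\Big)^{a_j},\qquad a_1=1,\quad a_j=a_1+\cdots+a_{j-1}\ \ (j\ge2).$$
This polynomial has degree $N$, and $|Q_z|\ge1$ within distance $d(z)/2$ of $z$.

Suppose that $|x-x_l|\le\gamma$. Then $|x-x_j|/d_j$ is at most $3$ for $j>l$, at most $3d_l/d_1$ for $j<l$, and at most $\gamma/d_l$ for $j=l$. By the choice of the exponents,
$$|Q_z(x)|\le6^N(\gamma/d_1)^{a_l}\le6^N\gamma/d(z).$$

Let $P=\frac32\int Q_z^2\,dz$, where the integral is over $z\in[-1,2]$ with $d(z)\ge\tau$. On $K$ we get $P\le3k\cdot36^N\gamma^2/\tau\le\tau$. As in the summation step of Lemma 8, $P(x)\ge d(x)$ for $x\in[0,1]$ with $d(x)\ge3\tau/2$. Hence $P\ge\operatorname{dist}(\cdot,K)-\epsilon/4$ on $[0,1]$, and $4P/\epsilon$ is the required polynomial. □

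This completes the proof of Theorem 2.

**COROLLARY 3.** *Let $k\ge2$ and $\theta>0$. Under EMD, the supremum of $T(k,\gamma,\epsilon)$ over all $\gamma,\epsilon\in(0,1]$ with $\gamma/\epsilon=\theta$ is $\Theta(2^k(1+\theta))$, with absolute implied constants.*

*Proof.* For the lower bound, use Item 1 of Theorem 1 when $\theta\ge1/c_0$, and the lower bound of Theorem 2 otherwise.

When $\epsilon\le2\gamma$, Item 1 of Lemma 7 and Lemma 8 give $T\le C2^k\gamma/\epsilon$, as in Subsection 3.2. When $\epsilon>2\gamma$, replace both $\gamma$ and $\epsilon$ by $\epsilon/2$. This preserves both YES and NO instances, and gives $T\le C2^k$. □

## 5. The $\ell_1$ Distance

**THEOREM 4.** *Under the $\ell_1$ distance, the following statements hold.*

1. *The lower bounds of Theorems 1 and 2 hold for every $n\ge1$.*
2. *For $n=1$, the upper bounds of Theorems 1 and 2 hold, after adjusting the constants.*
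3. *For every $n\ge1$, the upper bounds on $T$ in Theorem 1 hold after multiplication by $O(L)$.*

*Proof.* A collection that is $\epsilon$-far under EMD is also $\epsilon$-far under $\ell_1$, which gives Item 1. For $n=1$ the two distances differ by exactly a factor of $2$, which gives Item 2.

For Item 3, let $K\subseteq[0,1]$ be a $(k,\gamma)$-set. Apply Lemma 8 with $\tau=\epsilon/48$ and $q=\lceil\log_4(2/\gamma)\rceil=O(L)$. Then $P\le\gamma\epsilon/12$ on $K$.

We modify an arbitrary collection $\mathcal D$ in two stages so that it has the property. First, move into $K$ every normalized mean at distance at least $3\tau$ from $K$. By the bounds in Section 2, the average cost is at most $(2/\gamma)\int P\,d\nu_{\mathcal D}$.

The means are now covered by $k$ intervals of the form $[a,a+\gamma+6\tau]$. Assign each mean to one such interval containing it. If $a+6\tau\le1/2$, raise the assigned means that are below $a+6\tau$ to that value. Otherwise $a+\gamma>1/2$, and we lower the assigned means that are above $a+\gamma$ to that value. Each change costs at most $24\tau=\epsilon/2$, and the resulting collection has $(k,\gamma)$-similar means.

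If $\mathcal D$ is $\epsilon$-far, it follows that $\int P\,d\nu_{\mathcal D}>\gamma\epsilon/4$. Thus $12P/(\gamma\epsilon)$ satisfies the hypothesis of Lemma 2, with degree $O(L/(\rho\epsilon))$. Lemma 7 completes the proof. □
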